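# A short convergence proof for self-adaptive inexact proximal point methods

Claude

*Autonomous unpublished manuscript*

**Abstract** We give a short proof of the local convergence theorem of Hager and Zhang for inexact proximal point iterations. The objective is assumed to be convex and twice continuously differentiable near a minimizer, and to grow quadratically with the distance to the solution set. The regularization parameter is small, and the starting point is close to the minimizer. Both acceptance criteria are covered, with the original hypotheses and constants. The proof makes no use of the exact proximal point: the step is bounded by completing a square, and one telescoping inequality both confines the iterates and shows that they converge. A separate argument shows that convexity can be dropped when the neighborhood is small enough and the error tolerance is positive.

**Keywords** Proximal point · Inexact minimization · Local error bound · Multiple minima · Self-adaptive method

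## 1 Introduction

This paper concerns the problem

$$\min\{f(x): x\in\mathbb R^n\}, \tag{1.1}$$

for a continuous function $f$ that attains its minimum value $f^*$. The solution set $X$ need not be a single point. We write $D(x)$ for the distance from $x$ to $X$.

In the proximal point method [7, 10], the successor of $x_k$ is found by minimizing

$$F_k(x)=f(x)+\tfrac12\mu_k\|x-x_k\|^2 .$$

Hager and Zhang [2] let the parameter depend on the iterate, $\mu_k=\mu(x_k)$, and end the minimization when one of the following tests is passed:

$$\text{(C1)}\quad F_k(x_{k+1})\le f(x_k)\quad\text{and}\quad\|\nabla F_k(x_{k+1})\|\le\mu_k\|\nabla f(x_k)\|,$$

$$\text{(C2)}\quad F_k(x_{k+1})\le f(x_k)\quad\text{and}\quad\|\nabla F_k(x_{k+1})\|\le\theta\mu_k\|x_{k+1}-x_k\|.$$

Here $0\le\theta<1/\sqrt2$. Their main result, [2, Theorem 4.2], assumes that $f$ is smooth and convex near a minimizer and grows at least like $D(x)^2$ there. For small $\mu_k$ and a sufficiently close starting point, it asserts that the iterates converge to a solution and that

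$$D(x_{k+1})\le C\mu_kD(x_k), \tag{1.2}$$

with an explicit constant $C$. We restate the result in full as Theorem 3.1 and give a new proof.

The proof in [2] compares $x_{k+1}$ with an exact minimizer of $F_k$. It shows that this minimizer exists, locates it, and estimates the difference between the two values of $F_k$. It also invokes an equivalence between two error bounds, proved by Taylor expansions with remainder estimates. We need none of these steps. With $s=x_{k+1}-x_k$ and $e=\nabla F_k(x_{k+1})/\mu_k$, the gradient inequality for convex functions leads directly to

$$\|s\|^2\le D(x_k)^2+\|e\|^2. \tag{1.3}$$

Either test turns (1.3) into a bound for the step, and (1.2) follows from the triangle inequality and the growth condition.

The closest precedent for (1.3) is the work of Solodov and Svaiter [11]. Their hybrid extragradient method rests on an inequality which, in our notation, reads

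$$\|x_k-\mu_k^{-1}\nabla f(x_{k+1})-z\|^2\le\|x_k-z\|^2-\|s\|^2+\|e\|^2,\qquad z\in X.$$

They use it to show that a corrected iterate moves toward $X$. Discarding the left side gives (1.3), so the inequality is essentially theirs. Our contribution is to observe that it suffices for the local analysis of the uncorrected iteration. The other two ingredients are standard. One is the passage from quadratic growth to a gradient bound for convex functions (see [4, Theorem 3.1]). The other is the majorization of steps by a telescoping series (see [8]). Everything we use is proved below.

Comparison with the exact proximal point goes back to Rockafellar [10]. It is also used by Luque [6], by Liao, Ding and Zheng [4], and recently by Louzeiro, Serra and Vieira [5]. For the uncorrected iteration, these papers obtain rates with summable tolerances, whereas $\theta$ in (C2) is fixed. The usual form of the comparison gives $\|s\|\le D(x_k)+\|e\|$, which is weaker than (1.3) and does not recover the constants of [2]. Humes and Silva [3] study global convergence for convex functions under related tests. The companion paper [1] of Hager and Zhang works in Hilbert space. It treats locally convex functions, and also smooth functions whose solution set is locally convex.

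Section 2 contains two elementary estimates, and Sect. 3 proves the theorem and derives the convergence rates. Section 4, which is not needed for that proof, removes convexity on small neighborhoods when the tolerance is positive.

### 1.1 Notation

The norm $\|\cdot\|$ is Euclidean, and $\mathcal B_\rho(x)$ is the closed ball of radius $\rho$ about $x$. Gradients are column vectors, and $g=\nabla f$. Since $X$ is closed, every $x$ has a nearest point in $X$, and $\bar x$ denotes any such point. Thus $D(x)=\|x-\bar x\|$. We abbreviate $g_k=g(x_k)$ and $D_k=D(x_k)$.

The function $\mu$ is nonnegative. If $x_k\in X$, the problem is solved and we set $x_{k+1}=x_k$; when $\mu_k>0$, either test forces this choice. The supremum of an empty set is taken to be zero.

## 2 Preliminaries

Fix $\hat x\in X$ and positive numbers $\alpha$ and $\rho$. The hypotheses on $f$ are the following:

**(A1)** $f(x)-f^*\ge\alpha D(x)^2$ for all $x\in\mathcal B_\rho(\hat x)$.

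**(A2)** On $\mathcal B_\rho(\hat x)$, the function $f$ is convex and twice continuously differentiable, $g$ has Lipschitz constant $L$, and the eigenvalues of $\nabla^2f$ are at most $\lambda$.

**Lemma 2.1** *If* (A1) *and* (A2) *hold and $x\in\mathcal B_{\rho/2}(\hat x)$, then $\bar x\in\mathcal B_\rho(\hat x)$ and*

$$f(x)-f^*\le\tfrac{\lambda}{2}D(x)^2,\qquad \alpha D(x)\le\|g(x)\|\le LD(x). \tag{2.1}$$

*Proof* We have $\|\bar x-\hat x\|\le D(x)+\|x-\hat x\|\le2\|x-\hat x\|\le\rho$. Since $g(\bar x)=0$, the two upper bounds follow from Taylor's theorem and the Lipschitz condition. The lower bound follows from (A1) and convexity:

$$\alpha D(x)^2\le f(x)-f^*\le g(x)^{\mathsf T}(x-\bar x)\le\|g(x)\|D(x). \qquad\square$$

**Proposition 2.2** *If $s,w\in\mathbb R^n$ and $t\in\mathbb R$ satisfy $-w^{\mathsf T}s\le t\|w\|$, then $\|s\|^2\le t^2+\|s+w\|^2$.*

*Proof* $\ \|s\|^2-\|s+w\|^2=-2w^{\mathsf T}s-\|w\|^2\le2t\|w\|-\|w\|^2\le t^2$. $\square$

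## 3 Convergence analysis for locally convex functions

We now state and prove the theorem of Hager and Zhang.

**Theorem 3.1** *Suppose that* (A1) *and* (A2) *hold, together with the following conditions:*

**(A3)** *With $\beta=\sup\{\mu(x):x\in\mathcal B_\rho(\hat x)\}$, we have $\gamma:=\beta\Lambda/\alpha<1$, where*

$$\tau=\sqrt{1+2L^2},\quad\Lambda=L+\tau\qquad\text{for (C1)},$$

$$\tau=1/\sqrt{1-2\theta^2},\quad\Lambda=(1+\theta)\tau\qquad\text{for (C2)}.$$

**(A4)** *With $\epsilon=\tau\|x_0-\hat x\|\bigl(1+\frac1{1-\gamma}\bigr)$, the function $\mu$ is positive on $\mathcal B_\epsilon(\hat x)\setminus X$ and*

$$\epsilon+\sup\left\{\sqrt{\frac{\lambda D(x)^2}{2\mu(x)}}:x\in\mathcal B_\epsilon(\hat x)\setminus X\right\}\le\frac\rho2 .$$

*Let the iterates satisfy the chosen test,* (C1) *or* (C2)*, with $\mu_k=\mu(x_k)$. Then they remain in $\mathcal B_\epsilon(\hat x)$ and converge to some $x^*\in X$, and for every $k$,*

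$$\|x_k-x^*\|\le\frac{\tau\gamma^k}{1-\gamma}D_0, \tag{3.1}$$

$$D_{k+1}\le\frac{\Lambda\mu_k}{\alpha}D_k. \tag{3.2}$$

*Proof* Put $c=\tau/(1-\gamma)$. We show by induction that

$$\|x_k-\hat x\|+cD_k\le\epsilon. \tag{3.3}$$

This is true for $k=0$, since $D_0\le\|x_0-\hat x\|$ and $\tau\ge1$. Assuming (3.3), we will establish (3.2) and

$$\|x_{k+1}-x_k\|\le c\,(D_k-D_{k+1}). \tag{3.4}$$

Adding (3.3) and (3.4) then gives (3.3) for $k+1$.

If $x_k\in X$, both sides of (3.2) and (3.4) vanish. Otherwise $\mu_k>0$, and we define

$$s=x_{k+1}-x_k,\qquad w=g_{k+1}/\mu_k,\qquad e=s+w=\nabla F_k(x_{k+1})/\mu_k .$$

Lemma 2.1 applies at $x_k$ because $\epsilon\le\rho/2$. Together with $F_k(x_{k+1})\le f(x_k)$, it gives

$$\mu_k\|s\|^2\le2\bigl(f(x_k)-f^*\bigr)\le\lambda D_k^2 .$$

By (A4), $\|s\|\le\sqrt2(\rho/2-\epsilon)\le\rho-\epsilon$. Hence $x_{k+1}$, like $\bar x_k$, lies in $\mathcal B_\rho(\hat x)$.

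Convexity on this ball gives $g_{k+1}^{\mathsf T}(x_{k+1}-\bar x_k)\ge f(x_{k+1})-f^*\ge0$. Consequently,

$$-w^{\mathsf T}s\le w^{\mathsf T}(x_k-\bar x_k)\le D_k\|w\|,$$

and Proposition 2.2 yields

$$\|s\|^2\le D_k^2+\|e\|^2. \tag{3.5}$$

The acceptance tests and (2.1) imply that

$$\|e\|\le LD_k\ \text{ for (C1)},\qquad\|e\|\le\theta\|s\|\ \text{ for (C2)}. \tag{3.6}$$

In either case, (3.5) and (3.6) give

$$\|s\|\le\tau D_k,\qquad\text{and hence}\qquad\|w\|\le\|e\|+\|s\|\le\Lambda D_k. \tag{3.7}$$

Since $\tau\le c$, it follows from (3.3) and (3.7) that $x_{k+1}\in\mathcal B_\epsilon(\hat x)$. Lemma 2.1 therefore applies at $x_{k+1}$, and

$$\alpha D_{k+1}\le\|g_{k+1}\|=\mu_k\|w\|\le\Lambda\mu_kD_k .$$

This is (3.2). In particular, $D_{k+1}\le\gamma D_k$, so $\|s\|\le\tau D_k=c(1-\gamma)D_k\le c(D_k-D_{k+1})$. This is (3.4), and the induction is complete.

Summing (3.4), we obtain $\|x_m-x_k\|\le cD_k\le c\gamma^kD_0$ for $m>k$. Thus the iterates have a limit $x^*$ satisfying (3.1). Since $D_k\to0$ and $X$ is closed, $x^*\in X$. $\square$

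*Remark* The proof gives somewhat more than the statement. By (3.5) and (3.6), the theorem remains true with $\tau^2=1+L^2$ for (C1), and with $\tau^2=1/(1-\theta^2)$ for (C2), where now any $\theta\in[0,1)$ is allowed. In both cases $\Lambda$ is defined from $\tau$ as before.

*Remark* Inequality (4.8) of [2] omits the factor $\frac12$ in the definition of $F_k$. When the factor is restored, the descent test and (A4) no longer place $x_{k+1}$ directly in $\mathcal B_{\rho/2}(\hat x)$. This does no harm above, because (3.5) only requires $x_{k+1}\in\mathcal B_\rho(\hat x)$.

The rates announced in [2] follow at once.

**Corollary 3.2** *Suppose that* (A1) *and* (A2) *hold, and let $\mu(x)=b\|g(x)\|^\eta$ with $b>0$. Assume that either $\eta\in(0,2)$, or $\eta=0$ and $b<\alpha/\Lambda$. If $x_0$ is sufficiently close to $\hat x$, then iterates satisfying* (C1) *or* (C2) *converge to a point of $X$, and*

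$$D_{k+1}\le\frac{bL^\eta\Lambda}{\alpha}\,D_k^{1+\eta}.$$

*Thus $D_k$ tends to zero at least linearly for $\eta=0$, superlinearly for $\eta\in(0,1)$, and at least quadratically for $\eta\in[1,2)$.*

*Proof* Conditions (A1) and (A2) persist, with the same $\alpha$, $L$ and $\lambda$, when $\rho$ is decreased. Since $\mu\le b(L\rho)^\eta$ on $\mathcal B_\rho(\hat x)$, we can fix $\rho$ so that (A3) holds. Then $\epsilon\to0$ as $x_0\to\hat x$. For $\epsilon\le\rho/2$ and $x\in\mathcal B_\epsilon(\hat x)\setminus X$, (2.1) gives

$$\mu(x)\ge b\alpha^\eta D(x)^\eta>0,\qquad\frac{D(x)^2}{\mu(x)}\le\frac{\epsilon^{2-\eta}}{b\alpha^\eta}.$$

Hence (A4) holds for $x_0$ near $\hat x$. Now insert $\mu_k\le bL^\eta D_k^\eta$ in (3.2). $\square$

## 4 Convergence analysis without convexity

Convexity was used only for the lower bound in (2.1) and for the sign of $g_{k+1}^{\mathsf T}(x_{k+1}-\bar x_k)$. On a small ball, continuity of the Hessian can take its place. For $\delta\in(0,1]$, consider the condition

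**(N)** $f$ is twice continuously differentiable on $\mathcal B_{2\rho}(\hat x)$, and $\|\nabla^2f(x)-\nabla^2f(y)\|\le\alpha\delta/2$ for all $x$ and $y$ in this ball.

The first estimate in the next lemma is a quantitative form of a known implication; see [2, Lemma 2.2] and [9, Proposition 2.8]. The second reflects the fact that the gradient is nearly normal to $X$, which Rebjock and Boumal [9] develop by geometric methods. We prove both directly.

**Lemma 4.1** *If* (A1) *and* (N) *hold, then for all $y\in\mathcal B_\rho(\hat x)$ and $z\in X\cap\mathcal B_\rho(\hat x)$,*

$$\alpha D(y)\le\|g(y)\|\qquad\text{and}\qquad g(y)^{\mathsf T}(y-z)\ge-\delta\|g(y)\|\,\|y-z\|.$$

*Proof* Let $p=y-\bar y$ and $q=\bar y-z$. Then $\bar y\in\mathcal B_{2\rho}(\hat x)$ and $\|p\|\le\|y-z\|$, so $\|q\|\le2\|y-z\|$. Since $g(\bar y)=g(z)=0$, we can write

$$g(y)=Ap,\qquad Bq=0,\qquad f(y)-f^*=\tfrac12p^{\mathsf T}Hp.$$

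Here $A$ and $B$ are the averages of $\nabla^2f$ over the segments $[\bar y,y]$ and $[z,\bar y]$, and $H$ is its value at a point of $[\bar y,y]$. By (N), any two of these symmetric matrices differ by at most $\alpha\delta/2$ in norm. Therefore, by (A1),

$$g(y)^{\mathsf T}p\ge p^{\mathsf T}Hp-\tfrac{\alpha\delta}2\|p\|^2\ge\alpha\|p\|^2,$$

which gives $\alpha\|p\|\le\|g(y)\|$. Moreover,

$$g(y)^{\mathsf T}q=p^{\mathsf T}(A-B)q\ge-\tfrac{\alpha\delta}2\|p\|\,\|q\|\ge-\delta\|g(y)\|\,\|y-z\|.$$

Adding the two displayed inequalities gives the second estimate. $\square$

**Theorem 4.2** *Let $\kappa=L/\tau$ for* (C1) *and $\kappa=\theta$ for* (C2)*, with $\tau$ as in* (A3)*, and assume that $\kappa>0$. Then Theorem 3.1 remains true when the convexity in* (A2) *is replaced by* (N) *with $\delta=\kappa^2/9$. Corollary 3.2 remains true when the convexity is simply omitted.*

*Proof* Lemma 4.1 supplies the lower bound in (2.1). It remains to prove $\|s\|\le\tau D_k$ in (3.7), knowing as before that $x_{k+1}$ and $\bar x_k$ lie in $\mathcal B_\rho(\hat x)$.

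Suppose that $\|s\|>\tau D_k$. Then $\|e\|\le\kappa\|s\|$ by (3.6), and $\|x_{k+1}-\bar x_k\|\le\|s\|+D_k\le2\|s\|$. Lemma 4.1 gives

$$-w^{\mathsf T}s=w^{\mathsf T}(x_k-\bar x_k)-w^{\mathsf T}(x_{k+1}-\bar x_k)\le(\tau^{-1}+2\delta)\|s\|\,\|w\|.$$

Apply Proposition 2.2 and divide by $\|s\|^2$. Since $\tau^{-2}=1-2\kappa^2$ for both tests, we obtain

$$1\le(\tau^{-1}+2\delta)^2+\kappa^2\le\tau^{-2}+8\delta+\kappa^2=1-\kappa^2/9,$$

a contradiction. This proves the first assertion.

For the second, continuity of the Hessian implies that (N) holds for all sufficiently small $\rho$. The proof of Corollary 3.2 then applies unchanged. $\square$

For example, $f(x)=(\|x\|^2-1)^2$ on $\mathbb R^2$ satisfies (A1) with $\alpha=1$, and $X$ is the unit circle. Neither $f$ nor $X$ is convex near any minimizer, but the rates of Corollary 3.2 hold for (C1), and for (C2) with $\theta>0$.

## 5 Final discussion

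Theorem 4.2 of [2] follows from the standard bounds (2.1), the completed square in Proposition 2.2, and the telescoping inequality (3.4). The descent part of the acceptance tests serves only to keep the new iterate in the ball where the hypotheses hold. The gradient part then bounds the step through (3.5), with no reference to an exact solution of the subproblem.

The resulting value of $\tau$ is no larger than the original one, and it is strictly smaller when $L$ or $\theta$, respectively, is positive. In Sect. 4, this margin absorbs the loss of convexity on a small neighborhood. All of the results are local.
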